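# A SHORT PROOF OF THE RECOVERY BOUND FOR 1-BIT SENSING OF POSITIVE SEMI-DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Wang, Wang, Zhang and Long studied the recovery of an $n\times n$ positive semi-definite (PSD) matrix, of unit Frobenius norm, rank $r$ and condition number $\kappa$, from the noiseless signs of $m$ Gaussian rank-1 measurements. For a thresholding estimator and $r>5\kappa^5$, they bounded the error by $\mathcal O(\sqrt{nr\log(n)/m})+\mathcal O(\kappa^{10}/r)$ with high probability. We give a short, self-contained proof, which also lowers the bias term to $\mathcal O(\kappa^2/r)$ and removes the condition on $r$. One numerical factor needs correction. When the absolute constants are large enough, the printed inequality holds unless its right-hand side lies strictly between $1$ and $\sqrt2$, and it always holds after multiplication by $\sqrt{3/2}$. A counterexample shows that some correction is necessary.

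***Index Terms*—** 1-bit compressed sensing, positive semi-definite matrix recovery, rank-1 measurements, Gaussian integration by parts

## 1. INTRODUCTION

In 1-bit compressed sensing, only the signs of linear measurements are kept. If the measurement vectors are standard Gaussian, their sign-weighted average has mean proportional to the signal [1], and thresholding this average recovers a sparse signal [2]. For a PSD matrix $\Sigma$ measured by rank-1 matrices, proportionality fails in general. Chi and Fu [3] showed, for a closely related model, that the principal subspace can still be recovered.

Wang, Wang, Zhang and Long [4] went on to recover $\Sigma$ itself approximately. In the noiseless model of Section 2, their Theorem 1 asserts the following, for some absolute constants $C_1,C_2$. If $r>5\kappa^5$ and the threshold is

$$\gamma=2\sqrt{C_1n\log(2n/\delta)/m},\tag{1}$$

then, with probability at least $1-\delta$,

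$$\|\hat X-\Sigma\|_F\le 3\sqrt{\frac{C_1nr\log(2n/\delta)}{m}}+\frac{C_2\kappa^{10}}{r}.\tag{2}$$

Their bias estimate uses a second-order expansion, an inverse moment of the $\chi$ distribution, an inequality for ratios of gamma functions, and a renormalization lemma whose proof is omitted. Concentration is quoted from an early version of [3]. The remaining step is referred to the argument of [2], adapted through the tangent and normal space decomposition of [5].

In this paper, we replace the bias calculation by two one-sided estimates. A tangent line bounds the eigenvalues of the mean from below, and one integration by parts bounds them from above. We replace the space decomposition by a count of positive eigenvalues, and we prove concentration directly. The resulting bias is $\mathcal O(\|\Sigma\|^2)$, hence $\mathcal O(\kappa^2/r)$, for every rank.

The factor $3$ in (2) cannot be kept in all cases: Section 4 disproves the literal statement for every choice of $C_1,C_2$. For large enough constants, Corollary 1 proves (2) exactly as printed unless its right-hand side lies in $(1,\sqrt2)$. In that range the bound exceeds the error of the zero estimator, and we prove it with an extra factor $\sqrt{3/2}$.

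Several ingredients are known. The formula for the mean is Lemma 1 of [4], which we rederive. The integration by parts is Stein's identity [6], which was used in [7] to control the bias caused by non-Gaussian measurements. The concentration argument is the standard one in [8]. Thresholding bounds of order $\gamma\sqrt r$ appear in [9] and [3]. The positive eigenvalues of an error matrix are also counted in [10], for a different estimator.

*Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}(A^TB)$. For symmetric $A$, the matrix $A^+$ is obtained by setting the negative eigenvalues to zero. We write $c=\sqrt{2/\pi}$, the mean absolute value of a standard Gaussian variable.

## 2. 1-BIT SENSING VIA RANK-1 MEASUREMENTS

Let $\Sigma\in\mathbb R^{n\times n}$ be a fixed PSD matrix with $\|\Sigma\|_F=1$ and non-zero eigenvalues $\lambda_1\ge\dots\ge\lambda_r$. Put $\kappa=\lambda_1/\lambda_r$. Since $r\lambda_r^2\le1$, we have

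$$\lambda_1^2\le\kappa^2/r.\tag{3}$$

The observations are $y_k=\operatorname{sign}(a_k^T\Sigma b_k)$ for $k=1,\dots,m$, where all the vectors $a_k,b_k\sim\mathcal N(0,I_n)$ are independent. Define

$$S_m=\frac1{2m}\sum_{k=1}^m y_k(a_kb_k^T+b_ka_k^T),\qquad S=\mathbb E[S_m].$$

Given $\gamma>0$, the estimator of [4] is

$$\hat X=Y/\|Y\|_F,\qquad Y=(S_m-\gamma I_n)^+,\tag{4}$$

with $\hat X=0$ if $Y=0$. It minimizes $-\operatorname{tr}(XS_m)+\gamma\operatorname{tr}(X)$ over $X\succeq0$, $\|X\|_F\le1$. (The program is misprinted in [4] as a maximization.)

## 3. RECOVERY ERROR ANALYSIS

We compare $S$ with $c\Sigma$, then $S_m$ with $S$, and then $Y$ with $S$.

**Lemma 1.** *If $\lambda_1^2\le1/2$, then $S$ is PSD of rank $r$, and $\|S/c-\Sigma\|_F\le2\lambda_1^2$.*

*Proof.* By rotation invariance, assume $\Sigma=\operatorname{diag}\{\lambda_1,\dots,\lambda_r,0,\dots,0\}$. Let $(a,b,y)$ be one measurement, write $b=[z_1,\dots,z_n]^T$, and put $R=\|\Sigma b\|$. Given $b$, the component of $a$ orthogonal to $\Sigma b$ is centered and independent of $y$. Hence $\mathbb E[ya\mid b]=c\,\Sigma b/R$, and $\mathbb E[yab^T]=c\,\mathbb E[\Sigma bb^T/R]$. The off-diagonal entries vanish, since changing the sign of one $z_i$ leaves $R$ unchanged. Thus

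$$S=c\operatorname{diag}\{\lambda_1d_1,\dots,\lambda_rd_r,0,\dots,0\},\qquad d_i=\mathbb E[z_i^2/R]>0.\tag{5}$$

As $\sum_i\lambda_i^2=1$, it suffices to show that $|d_i-1|\le2\lambda_1^2$.

For the lower bound, the tangent to the convex function $x^{-1/2}$ at $x=1$ gives $1/R\ge(3-R^2)/2$. Since $\mathbb E[z_i^2R^2]=1+2\lambda_i^2$, we get

$$d_i\ge1-\lambda_i^2.$$

For the upper bound, note that $\lambda_1^2\le1/2$ forces $r\ge2$. So $R\ge\lambda_2(z_1^2+z_2^2)^{1/2}$, and $\alpha=\mathbb E[1/R]$ is finite. Also, for almost all values of the other coordinates, $f(z_i)=z_i/R$ is smooth with bounded derivative. Integration by parts, $\mathbb E[z_if(z_i)]=\mathbb E[f'(z_i)]$, gives

$$d_i=\alpha-\mathbb E[\lambda_i^2z_i^2/R^3]\le\alpha.\tag{6}$$

Multiply the equality in (6) by $\lambda_i^2$ and sum over $i$. Using $\mathbb E[R^2]=1$ and $\sum_i\lambda_i^4z_i^2\le\lambda_1^2R^2$, we find

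$$1\ge\mathbb E[R]=\alpha-\mathbb E\Big[\sum_i\lambda_i^4z_i^2/R^3\Big]\ge(1-\lambda_1^2)\alpha.$$

Therefore $d_i\le1/(1-\lambda_1^2)\le1+2\lambda_1^2$. $\square$

From now on, fix $\delta\in(0,1)$ and set

$$\epsilon=\sqrt{32\log(2\cdot9^n/\delta)/m}.\tag{7}$$

**Lemma 2.** *If $\epsilon\le4$, then $\|S_m-S\|\le\epsilon$ with probability at least $1-\delta$.*

*Proof.* For a unit vector $u$, the number $u^TS_mu$ is the average of $m$ independent copies of $\xi=y(u^Ta)(u^Tb)$. We have $|\xi|\le((u^Ta)^2+(u^Tb)^2)/2$, and the right side is exponentially distributed with mean $1$. So $\mathbb E|\xi|^p\le p!$, and for $|s|\le1/2$,

$$\mathbb E[e^{s\xi}]\le1+s\,\mathbb E[\xi]+\sum_{p\ge2}|s|^p\le e^{s\mathbb E[\xi]+2s^2}.$$

The Chernoff bound with $s=\pm\epsilon/8$ gives

$$\mathbb P\{|u^T(S_m-S)u|>\epsilon/2\}\le2e^{-m\epsilon^2/32}=9^{-n}\delta.$$

There is a set $\mathcal U$ of at most $9^n$ unit vectors, a $1/4$-net of the sphere, such that $\|A\|\le2\max_{u\in\mathcal U}|u^TAu|$ for every symmetric $A$ [8, Lemmas 5.2 and 5.4]. A union bound over $\mathcal U$ finishes the proof. $\square$

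**Lemma 3.** *If $S$ is PSD of rank $r$ and $\|S_m-S\|\le\epsilon\le\gamma$, then $\|Y-S\|_F\le(\gamma+\epsilon)\sqrt r$.*

*Proof.* Write $S_m-\gamma I_n=Y-Z$, where $Z\succeq0$ and $YZ=0$. Put $D=S-Y$ and $N=D+Z=\gamma I_n+S-S_m$. Then $0\preceq N\preceq(\gamma+\epsilon)I_n$ and $\langle Z,D\rangle=\langle Z,S\rangle\ge0$. Since $D\preceq S$, the matrix $D$ has at most $r$ positive eigenvalues. Hence

$$\|D\|_F^2\le\langle N,D\rangle\le\langle N,D^+\rangle\le(\gamma+\epsilon)\operatorname{tr}(D^+)\le(\gamma+\epsilon)\sqrt r\,\|D\|_F.\qquad\square$$

It remains to account for the normalization in (4).

**Theorem 1.** *In the noiseless model of Section 2, let $\gamma\ge\epsilon$, with $\epsilon$ as in (7), and put*

$$\eta=\sqrt{\pi/2}\,(\gamma+\epsilon)\sqrt r+2\lambda_1^2.$$

*With probability at least $1-\delta$,*

$$\|\hat X-\Sigma\|_F\le\sqrt2\,\eta.\tag{8}$$

*If $\eta\le\sqrt3/2$, the factor $\sqrt2$ can be replaced by $2/\sqrt3$.*

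*Proof.* Both $\hat X$ and $\Sigma$ are PSD, so $t=\langle\hat X,\Sigma\rangle\ge0$ and the error never exceeds $\sqrt2$. We may therefore assume $\eta<1$, which implies $\epsilon<1$ and $\lambda_1^2<1/2$. By Lemmas 1–3, with probability at least $1-\delta$,

$$\|Y/c-\Sigma\|_F\le\|Y-S\|_F/c+\|S/c-\Sigma\|_F\le\eta.$$

In particular, $Y\neq0$. The line spanned by $\hat X$ contains $Y/c$, and its distance from $\Sigma$ is $\sqrt{1-t^2}$. So $1-t^2\le\eta^2$, and

$$\|\hat X-\Sigma\|_F^2=2(1-t)\le\frac{2\eta^2}{1+t}.$$

Now use $t\ge0$ in general, and $t\ge1/2$ when $\eta\le\sqrt3/2$. $\square$

The bound of [4] follows by substitution.

**Corollary 1.** *Let $C_1\ge36000$ and $C_2\ge3$, and choose $\gamma$ by (1). Let $B$ be the right-hand side of (2), or the same expression with $\kappa^2$ in place of $\kappa^{10}$. For every rank $r$, with probability at least $1-\delta$,*

$$\|\hat X-\Sigma\|_F\le\begin{cases}B,&\text{if }B\le1\text{ or }B\ge\sqrt2,\\ \sqrt{3/2}\,B,&\text{if }1<B<\sqrt2.\end{cases}$$

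*In particular, (2) always holds with $4$ in place of $3$ when $C_1\ge36000$ and $C_2\ge4$.*

*Proof.* Since $\log(2\cdot9^n/\delta)\le5n\log(2n/\delta)$, we have $\epsilon\le\gamma\sqrt{40/C_1}\le\gamma/30$. The first term of $B$ equals $\frac32\gamma\sqrt r$, and $\frac{31}{30}\sqrt{\pi/2}<1.296<\frac{\sqrt3}{2}\cdot\frac32$. Together with (3), this gives $\eta\le\frac{\sqrt3}{2}B$.

By (8), the error is at most $\sqrt{3/2}\,B$. If $B\le1$, the second assertion of Theorem 1 bounds it by $B$. If $B\ge\sqrt2$, the bound $B$ is automatic. The last claim follows from $3\sqrt{3/2}<4$. $\square$

**Remark 1.** The large value of $C_1$ serves only to retain the factor $3$. In [4], $C_1$ is an unspecified constant for which $\|S_m-S\|\le\gamma/2$ with probability at least $1-\delta$. For any such constant, the proof of Theorem 1 applies with $\gamma/2$ in place of $\epsilon$. It gives (2) with $3\sqrt\pi$ in place of $3$, and with bias term $2\sqrt2\,\kappa^2/r$.

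## 4. THE NUMERICAL FACTOR

This section is not needed for the proof above. It shows that the exceptional case in Corollary 1 comes from the statement (2) itself.

By (8) and $\epsilon\le\gamma\sqrt{40/C_1}$, the inequality (2) holds with any factor $K>2\sqrt\pi\approx3.545$ in place of $3$, provided that $C_2\ge3$ and $C_1$ is large enough in terms of $K$. The value $2\sqrt\pi$ cannot be lowered.

**Proposition 1.** *Let $C_1,C_2>0$ and $0<K<2\sqrt\pi$. There exist $n$, $m$, $\delta\in(0,1)$ and $\Sigma$, with $\kappa=1$ and $r=n>5$, for which the following holds. If $\gamma$ is given by (1), then (2), with $K$ in place of $3$, fails with probability greater than $\delta$.*

*Proof.* Since $K/\sqrt{2\pi}<\sqrt2$, we can fix $n>5$ such that

$$\frac K{\sqrt{2\pi}}+\frac{C_2}n<\sqrt{2-\frac2{\sqrt n}}.\tag{9}$$

Take $\Sigma=I_n/\sqrt n$. By (5), $S=\sigma I_n$, where $0<\sigma\sqrt n=c\,\mathbb E[R]\le c$. Let

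$$\delta_m=2n\exp\big(-m\sigma^2/(4C_1n)\big),$$

which tends to $0$ as $m\to\infty$. With $\delta=\delta_m$, formula (1) gives $\gamma=\sigma$. So $Y=(S_m-S)^+$, and the asserted bound equals $K\sigma\sqrt n/2+C_2/n$. This is at most the left side of (9).

For every symmetric $X$,

$$\operatorname{Var}(y\,a^TXb)=\|X\|_F^2-\sigma^2(\operatorname{tr}X)^2\ge(1-c^2)\|X\|_F^2.$$

By the central limit theorem, $\sqrt m(S_m-S)$ therefore converges in distribution to a non-degenerate Gaussian on the space of symmetric matrices. The matrices with one positive and $n-1$ negative eigenvalues form a non-empty open cone. Hence there is $p>0$ such that, for all large $m$, the matrix $S_m-S$ lies in this cone with probability at least $p$.

On that event, $\hat X=vv^T$ for a unit vector $v$, so $\|\hat X-\Sigma\|_F$ equals the right side of (9). Choosing $m$ large enough that $\delta_m<p$ completes the proof. $\square$

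## 5. CONCLUSIONS

For noiseless Gaussian rank-1 measurements, the recovery bound of [4] follows from a two-sided eigenvalue estimate, a net argument and a count of positive eigenvalues. The proof covers every rank and gives a bias of order $\|\Sigma\|^2\le\kappa^2/r$. For large enough absolute constants, the printed factor $3$ is valid whenever the bound is at most $1$, while $2\sqrt\pi$ is the infimum of the factors valid in all cases. Noisy quantization is not treated here.
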